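# Implicit Label Noise as Optimal Transport: The Robust Overfitting Curve of Minimum-Description-Length Learning with Gaussian Nuisance Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the label noise implicit in adversarial training has an exact price, and that paying it as cheaply as possible can force robust overfitting. We consider Euclidean perturbations of inputs made of a bounded, fixed-dimensional signal, with arbitrary density and labels, and $d$ independent Gaussian nuisance features. As $d$ and the sample size $n$ grow with $\log n=o(d)$, we determine all attainable combinations of description length, robust training error and robust test error.

We then analyze minimum-description-length adversarial training for two classes and a small radius $\varepsilon$. For noiseless labels with a smooth boundary, its normalized errors follow one explicit curve that does not depend on the distribution. Along this curve the robust test error climbs from the optimum to $2/\sqrt3$ times the optimum. For smoothly ambiguous labels, the shortest robust interpolator has excess error of order exactly $\varepsilon^{2/3}$.

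For every signal distribution, some robust interpolator $\gamma$ times as long as the shortest comes within a factor $1+1/\gamma$ of the optimum, and this factor is sharp. Relabeling by an early-stopped teacher removes the excess. Our upper bounds for learning rules hold at every test radius smaller than $\varepsilon$.

## 1 Introduction

Adversarial training (Madry et al., 2018) asks a classifier to reproduce each training label on a whole ball. Once this objective is optimized past a certain point, the robust test error goes up (Rice et al., 2020). Dong, Liu and Shang (2022) attribute this *robust overfitting* to label noise: a perturbation can change the true label distribution, while the inherited label stays fixed. Their experiments show that the effect grows with the radius and with the ambiguity of the data, is followed by a second descent, and is suppressed by relabeling.

Their theory bounds the amount of noise. It leaves open why fitting this noise should raise the test error, and by how much. The question is a real one, because in high dimension a classifier can fit arbitrary labels on the training balls and leave almost every test ball untouched.

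In this paper, we answer the question for data with Gaussian nuisance features, without fixing an architecture. Suppose that two examples have different labels and signals that can be perturbed into each other. To fit both, a classifier must remember something about their nuisance features. We prove that the amounts it remembers must *add up* to an explicit cost. The cheapest way to share these costs is the dual solution of an optimal transport problem, and it can charge easy examples along with hard ones. Wherever training examples are charged, test examples are vulnerable.

In summary, for this data model and Euclidean perturbations:

1. We determine the exact asymptotic trade-off between description length, robust training error and robust test error. The impossibility part applies to every learning algorithm.
2. For two noiseless classes with a $C^2$ boundary and a positive continuous density near it, we compute the whole small-radius regularization path of minimum-description-length (MDL) adversarial training. It ends at $2/\sqrt3$ times the optimal error.
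3. For two smoothly overlapping classes, we show that the shortest robust interpolator has excess error $\Theta(\varepsilon^{2/3})$, although robustness itself costs only $O(\varepsilon)$.
4. We prove a sharp model-wise second descent for the best interpolator of a given length, and show that self-distillation restores the optimal error.

## 2 Related Work

**Model size and robust interpolation.** Bubeck and Sellke (2021) show under isoperimetry that fitting below the label noise level with a bounded Lipschitz constant takes about $nd$ parameters. They ask how this relates to robust generalization. More et al. (2026) approach that question through Rademacher complexity, and von Berg et al. (2026) treat discontinuous classifiers. These results give orders of magnitude under weaker distributional assumptions than ours. We obtain the exact constant, allow noiseless labels, and determine the robust test error.

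**Theory of robust overfitting.** Interpolating explicit noise can damage robustness (Paleka and Sanyal, 2023; Peng and Yang, 2026). Donhauser et al. (2021) prove robust overfitting without noise for linear models, and Hassani and Javanmard (2022) give exact asymptotics for random features. Memorization is the proposed mechanism in the structured models of Li and Li (2025) and Lee and Chung (2026). Distillation as a remedy is due to Chen et al. (2021).

**Description length and transport.** The work closest in spirit is Manoj and Srebro (2023), who show that MDL interpolation of noisy labels is tempered in standard learning. Zhu and Srebro (2025) study the regularization path of MDL. Transport with a zero-one cost characterizes the optimal robust error (Bhagoji et al., 2019; Pydi and Jog, 2020). Our cost measures memory instead, and for small radii it leads to the partial transport problem of Caffarelli and McCann (2010). Its maximal value is the Gaussian identification rate of Ingber et al. (2015), in the framework of Ahlswede et al. (1997). Our main analytic tool is the symmetrized Talagrand inequality of Fathi (2018).

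## 3 Preliminaries

**Data model.** We use nuisance features in the manner of Zhou et al. (2020).

**Assumption 3.1.** The input is $X=(U,Z)\in\mathbb R^k\times\mathbb R^d$ and the label is $Y\in[K]$. The pair $(U,Y)$ has a fixed law $P$ with compact support $\Omega$, and $U$ has a density. The nuisance $Z\sim\mu=N(0,I_d/d)$ is independent of $(U,Y)$. The radius $\varepsilon\in(0,1/\sqrt2)$ is fixed. We draw $n$ independent examples and let $n,d\to\infty$ with $\log n=o(d)$.

This assumption holds throughout. Two nuisance vectors are about $\sqrt2$ apart, so the training balls are disjoint with high probability.

**Robust errors.** For a classifier $f$, let $A_y(f)$ be the set of points $x$ such that $f=y$ on the open Euclidean ball $\mathcal B_\varepsilon(x)$. These sets are closed and pairwise at distance at least $2\varepsilon$. The robust test error is $R_\varepsilon(f)=\Pr(X\notin A_Y(f))$. Its empirical version is $\hat R(f)$, and $R^*=\inf_fR_\varepsilon(f)$. A *robust interpolator* has $\hat R(f)=0$.

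**Definition 3.1.** A learning rule $f$ has *robust test error at least $r$* if $R_\varepsilon(f)\ge r-o_P(1)$. It has *robust test error at most $r$* if $R_{\varepsilon'}(f)\le r+o_P(1)$ for every fixed $\varepsilon'<\varepsilon$.

Whenever we let $\varepsilon\to0$, we do so after $n,d\to\infty$.

**MDL adversarial training.** A *model family* is a countable set $\mathcal F$ of classifiers, chosen before seeing the sample, with lengths $|f|$ satisfying $\sum_fe^{-|f|}\le1$. For example, the networks of a given architecture with $p$ weights of $B$ bits each have $|f|=pB\log2$. For $\beta>0$, let
$$f_\beta\in\arg\min_{f\in\mathcal F}\ \frac{|f|}{nd}+\beta\hat R(f),$$
and let $f_\infty$ be a shortest robust interpolator. One may read $\beta$ as training time: $f_\beta$ is the mode of exponential weights with prior proportional to $e^{-|f|}$, after $\beta d$ passes over the data at unit learning rate.

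## 4 Implicit label noise has an exact price

In this section we reduce the learning problem to a variational problem on the signal space. Proofs are collected in Appendix A.

### 4.1 What any classifier must pay

**The cost of a conflict.** Write $\omega=(u,y)$ and $\omega'=(u',y')$. If $y\ne y'$ and $\|u-u'\|<2\varepsilon$, the two signals can be perturbed to a common point, where the inherited labels contradict each other. We give this conflict the cost
$$w(\omega,\omega')=\mathbf 1(y\ne y')\Big[-\log\Big(1-2\varepsilon^2+\tfrac12\|u-u'\|^2\Big)\Big]_+ .$$
It is at most $\bar w=-\log(1-2\varepsilon^2)$.

**Definition 4.1 (Implicit label noise).** Let $\mathcal N=\frac12\max_\pi\int w\,d\pi$, where $\pi$ ranges over couplings of $P$ with itself.

**Definition 4.2 (Prices and plans).** A *price* is a Borel function $c:\Omega\to[0,\bar w]$ such that
$$c(\omega)+c(\omega')\ge w(\omega,\omega')\qquad\text{for all }\omega,\omega'\in\Omega .$$
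A *plan* is a price $c$ together with a Borel function $\theta:\Omega\to[0,1]$.

A plan fits a fraction $\theta(\omega)$ of the training examples at $\omega$ and stores $c(\omega)d$ nats about each of them. Expectations of such functions are taken under $P$. Our first theorem says that plans describe everything a classifier can do.

**Theorem 4.1 (Exact trade-off).** *Fix $\alpha>0$.*

*(a) For every model family, with probability tending to one, every $f\in\mathcal F$ admits a plan with*
$$\mathbb E[\theta c]\le\frac{|f|}{nd}+\alpha,\qquad \mathbb E[1-\theta]\le\hat R(f)+\alpha,\qquad P(c>0)\le R_\varepsilon(f)+\alpha .$$

*(b) There is a model family, independent of $P$, $\varepsilon$ and $\alpha$, with the following property. For every plan, with probability tending to one, it contains an $f$ with*
$$\frac{|f|}{nd}\le\mathbb E[\theta c]+\alpha,\qquad \hat R(f)\le\mathbb E[1-\theta]+\alpha,\qquad R_\varepsilon(f)\le P(c>0)+\alpha ,$$
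*and with $\hat R(f)=0$ if $\theta\equiv1$.*

We call a family *efficient* if it has the property in (b). Every universal prefix programming language gives an efficient family, when programs describe classifiers by printing semialgebraic formulas.

**Lemma 4.2.** *We have $\min_c\mathbb E c=\mathcal N$ and $\min_cP(c>0)=R^*$, where $c$ ranges over prices.*

Robust interpolation therefore takes at least $(\mathcal N-o(1))nd$ nats in every family, and $\mathcal N>0$ exactly when $R^*>0$. The lemma also explains where overfitting comes from. A short description needs a price with a small *mean*, whereas good generalization needs a price with a small *support*.

### 4.2 What MDL adversarial training learns

Let $\mathcal C_\beta$ be the set of prices that minimize $\mathbb E\min(c,\beta)$.

**Theorem 4.3.** *Let the family be efficient and let $\beta\in(0,\infty]$. The robust test error of $f_\beta$ is at least $\inf_{c\in\mathcal C_\beta}P(c>0)$ and at most $\sup_{c\in\mathcal C_\beta}P(c>0)$, in the sense of Definition 3.1. Moreover,*
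$$\inf_{c\in\mathcal C_\beta}P(c>\beta)-o_P(1)\le\hat R(f_\beta)\le\sup_{c\in\mathcal C_\beta}P(c\ge\beta)+o_P(1),$$
*and $|f_\infty|/(nd)\to\mathcal N$ in probability. The test error bounds for $\beta=\infty$ hold for every robust interpolator of length $(\mathcal N+o_P(1))nd$, in any family.*

## 5 Paying the least price causes robust overfitting

We now take $K=2$. Let $\rho$ be the density of $U$, let $\Sigma$ be the Bayes decision boundary in $\mathbb R^k$, and put $\mathrm{Per}=\int_\Sigma\rho\,dS$. For $k=1$, $dS$ is counting measure.

### 5.1 When the clean labels are noiseless

The following is our main result on robust overfitting.

**Theorem 5.1 (Universal curve).** *Let $D$ be a nonempty bounded open set with $C^2$ boundary $\Sigma$, and let $Y=1$ exactly when $U\in D$. Assume that $\rho$ is continuous and positive near $\Sigma$ and that the family is efficient. Fix $\tau\in(0,\infty]$, and put $\beta=\tau\varepsilon^2$ and $b=\min(\tau,4/3)$.*

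*As $\varepsilon\to0$, we have $R^*=(2+o(1))\varepsilon\,\mathrm{Per}$. The robust training error of $f_\beta$ and its robust test error (Definition 3.1) are, respectively,*
$$\Big(\frac{4-3b}{2\sqrt{4-2b}}+o(1)\Big)R^*\qquad\text{and}\qquad\Big(\frac{4-b}{2\sqrt{4-2b}}+o(1)\Big)R^* .$$
*In particular, the shortest robust interpolator has robust test error $(2/\sqrt3+o(1))R^*$.*

| $\tau$ | $\to0$ | $0.5$ | $1$ | $1.2$ | $\ge4/3$ |
|---|---|---|---|---|---|
| training error $/R^*$ | $1$ | $0.722$ | $0.354$ | $0.158$ | $0$ |
| test error $/R^*$ | $1$ | $1.010$ | $1.061$ | $1.107$ | $1.155$ |

The training error decreases strictly and the test error increases strictly until the data are interpolated. The curve is the same for every signal dimension, boundary shape, density and efficient family.

The effect comes entirely from the inherited labels. If the true classifier has length $o(n)$, Occam's razor makes the shortest *standard* interpolator consistent on the same data.

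**Intuitive interpretation of the constant.** Measure distance to $\Sigma$ in units of $\varepsilon$. An optimal classifier gives up the points within depth $1$ on each side. The cheapest interpolator instead pairs depth $t$ on one side with depth $s-t$ on the other. Each pair costs about $\varepsilon^2(4-s^2)/2$, so the binding pairing maximizes $s(4-s^2)$. This gives $s=2/\sqrt3$. Every point up to this depth shares in the cost, and so becomes vulnerable at test time.

### 5.2 When the clean labels are ambiguous

Let $\eta(u)=P(Y=1\mid U=u)$, and let $p_1=\rho\eta$ and $p_2=\rho(1-\eta)$. The standard Bayes error is $R_{\rm B}=\int\min(p_1,p_2)$. We measure data quality by the average sharpness of the labels at the boundary,
$$g=\frac1{\mathrm{Per}}\int_\Sigma\rho\,\|\nabla\eta\|\,dS .$$

**Theorem 5.2 (Radius and data quality).** *Let $U$ be supported on a convex body on which $p_1,p_2$ are positive and $C^2$. Assume that $\Sigma=\{\eta=1/2\}$ is nonempty and lies in the interior, that $\nabla\eta\ne0$ on $\Sigma$, and that the family is efficient.*

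*As $\varepsilon\to0$, we have $R^*=R_{\rm B}+O(\varepsilon)$. The robust test error of $f_\infty$ (Definition 3.1) is at most $R^*+O(\varepsilon^{2/3})$ and at least*
$$R^*+\big(3^{-2/3}-o(1)\big)\,\mathrm{Per}\,\big(\varepsilon^2/g\big)^{1/3}.$$

On ambiguous data, overfitting thus costs more than robustness itself, by a factor of order at least $\varepsilon^{-1/3}$. The lower bound grows with the radius and as the labels become less sharp, in agreement with the experiments of Dong et al. (2022).

## 6 Mitigating robust overfitting

### 6.1 A larger model permits a second descent

**Theorem 6.1.** *Let $\gamma\ge1$.*

*(a) For every $P$ and every efficient family, $f_\infty$ has robust test error at most $2R^*$ (Definition 3.1). With probability tending to one, the family contains a robust interpolator with*
$$|f|\le(\gamma\mathcal N+o(1))nd\qquad\text{and}\qquad R_\varepsilon(f)\le(1+1/\gamma)R^*+o(1).$$

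*(b) For every $x\in(0,1/\gamma)$ there is a noiseless binary $P$ with $R^*>1/3$ for which the following holds. In every family, every robust interpolator of length at most $(\gamma\mathcal N+o(1))nd$ has $R_\varepsilon(f)\ge(1+x)R^*-o_P(1)$.*

By part (b), no fixed overparameterization factor makes robust interpolation benign on all noiseless data, whatever the algorithm.

### 6.2 Relabeling removes the price

**Theorem 6.2.** *Let the family be efficient, and let the teacher be $f_{\beta_n}$ with $\beta_n\to0$ sufficiently slowly. Label every point of every training ball by the teacher, and let the student be a shortest classifier that fits all these labels. For every $P$, the student has length $o_P(nd)$ and robust test error $R^*$ (Definition 3.1).*

The student uses the same rule as $f_\infty$ on the same adversarial examples. Only the labels have changed, and the excess errors of Section 5 disappear.

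## 7 Conclusion and Discussions

Under Gaussian nuisance features, implicit label noise is a transport cost, and its dual potential determines where a shortest robust interpolator fails. This turns the explanation proposed by Dong et al. into a quantitative theory of the rise in test error, its dependence on radius and data quality, and the effect of relabeling. It would be interesting to find the corresponding variational problem for the implicit bias of gradient descent.

## Appendix A. Proofs

### A.1 Preliminaries

Put $\kappa=1/(1-2\varepsilon^2)$. The derivative of $-\log(1-x)$ lies in $[1,\kappa]$ on $[0,2\varepsilon^2]$. So for different labels at signal distance $h\le2\varepsilon$,
$$2\varepsilon^2-\tfrac{h^2}2\le w\le\kappa\big(2\varepsilon^2-\tfrac{h^2}2\big),\qquad \tfrac{h^2}2\le\bar w-w\le\kappa\tfrac{h^2}2. \tag{1}$$

**Tight prices.** Call a price *tight* if $c(\omega)=\sup_{\omega'}(w(\omega,\omega')-c(\omega'))_+$ for every $\omega$. A tight price is $2\kappa\varepsilon$-Lipschitz in $u$, because $w$ is.

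Every price dominates a tight one. To see this, replace $c(\cdot,y)$ by the supremum above for $y=1,\dots,K$ in turn. Each step lowers $c$ and preserves the constraints. At the end $c$ is at most the supremum, since later steps only increase the supremum. It is at least the supremum by the constraints.

By the Arzelà–Ascoli theorem and Fatou's lemma, the minima of $\mathbb E\min(c,\beta)$ and of $P(c>0)$ are therefore attained. If $c\in\mathcal C_\beta$ dominates a tight $c'$, then $\min(c,\beta)=\min(c',\beta)$ almost surely. Hence the bounds in Theorem 4.3 can be computed over tight minimizers.

**Gaussian transport inequalities.** Fathi (2018, Theorem 1.1) proves that, if $\nu$ is a centered probability measure on $\mathbb R^d$ and $\nu'$ is any probability measure, then
$$W_2(\nu,\nu')^2\le2\,\mathrm{KL}(\nu\|N(0,I))+2\,\mathrm{KL}(\nu'\|N(0,I)).$$
Expanding both sides shows that bounded random vectors $V,V'$ with differential entropies $\mathsf h(V),\mathsf h(V')$ have a coupling with
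$$\mathbb E\langle V-\mathbb EV,V'\rangle\ge \mathsf h(V)+\mathsf h(V')-d\log2\pi. \tag{2}$$
Taking $\nu$ Gaussian and rescaling gives Talagrand's inequality, $W_2(\nu',\mu)^2\le2\,\mathrm{KL}(\nu'\|\mu)/d$.

### A.2 Proofs in Section 4

**Proof of Lemma 4.2.** By Kantorovich duality (Villani, 2009, Theorem 5.10), $2\mathcal N$ is the infimum of $\mathbb E\phi+\mathbb E\psi$ over bounded Borel functions with $\phi(\omega)+\psi(\omega')\ge w(\omega,\omega')$. A price gives the admissible pair $(c,c)$. Conversely, $\min((\phi+\psi)/2,\bar w)$ is a price, because $w$ is symmetric and vanishes on the diagonal. This proves the first identity.

For any $f$ and $z$, the function $\bar w\,\mathbf 1((u,z)\notin A_y(f))$ is a price. Averaging over $z$ gives $R_\varepsilon(f)\ge\min_cP(c>0)$. Conversely, differently labeled points of $\{c=0\}$ are at least $2\varepsilon$ apart, so some classifier of $u$ is robustly correct on all of them. ∎

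**The memorization rate of a set.** Choose $\delta=\delta_n\to0$ so slowly that $\delta^4d/\log n\to\infty$ and $n\delta^{k+2}\to\infty$. Let $H=\{z:|\|z\|^2-1|\le\delta\}$. For closed $A\subseteq H$, define
$$I(A)=\frac1d\inf\Big\{\mathrm{KL}(\nu\|\mu):\ \nu(A)=1,\ \Big\|\int z\,d\nu\Big\|\le\delta\Big\}\in[0,\infty].$$
The constraint on the mean reflects the fact that many training examples cannot all lean in one direction. It is what makes the rates of two conflicting examples add.

**Lemma A.1.** *Let $A,A'\subseteq H$ be closed.*

*(i) The probability that $m$ independent samples from $\mu$ all lie in $A$ and have an average of norm at most $\delta$ is at most $e^{-mdI(A)}$.*

*(ii) If $I(A)$ and $I(A')$ are finite, then $\mathrm{dist}(A,A')^2\le2+4\delta-2e^{-I(A)-I(A')-\delta}$.*

*Proof.* Part (i) is the argument of Csiszár (1984). Suppose the event has probability $p>0$, and condition on it. The conditional law has divergence $\log(1/p)$ from $\mu^{\otimes m}$. Its common marginal $\nu$ is admissible for $I(A)$. Superadditivity of the divergence from a product measure gives $\log(1/p)\ge m\,\mathrm{KL}(\nu\|\mu)$.

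For (ii), let $V,V'$ have admissible laws with divergences $dr$ and $dr'$. Then
$$\mathsf h(V)=\tfrac d2\log\tfrac{2\pi}d+\tfrac d2\mathbb E\|V\|^2-dr\ge\tfrac d2\log\tfrac{2\pi e}d-d\big(r+\tfrac\delta2\big),$$
and similarly for $V'$. Put $t=r+r'+\delta$, and apply (2) to $\lambda V$ and $\lambda V'$ with $\lambda^2=de^t$. The right side of (2) is at least $d$, so $\mathbb E\langle V,V'\rangle\ge e^{-t}-\delta^2$. Hence $\mathbb E\|V-V'\|^2\le2+4\delta-2e^{-t}$. Take the infimum over the two laws. ∎

The next lemma extracts a plan from an arbitrary sequence of classifiers.

**Lemma A.2.** *For every model family there are events $E_n$, with probability tending to one, that have the following property. Along any subsequence, choose samples in $E_n$ and classifiers $f_n\in\mathcal F$. Then there are a further subsequence and a plan such that, for every $\varepsilon'<\varepsilon$,*
$$\mathbb E[\theta c]\le\liminf\frac{|f_n|}{nd},\qquad \mathbb E[1-\theta]=\lim\hat R(f_n),$$
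$$\limsup R_{\varepsilon'}(f_n)\le P(c>0)\le\liminf R_\varepsilon(f_n).$$

*Proof.* **Step I: Assign a rate to each cell.** Partition $\Omega$ into $M=O(\delta^{-k})$ Borel cells, each with a single label and diameter at most $\delta$. For a classifier $f$ and a cell $C$ with label $y$, define the compact set
$$A_C=\{z\in H:\ (u,z)\in A_y(f)\text{ for some }(u,y)\in\overline C\}.$$
Put $c^f=\min(I(A_C),\bar w)$ on $C$. This function depends only on $f$.

**Step II: Bound the total rate.** By Gaussian tail bounds, with probability tending to one, all $z_i$ lie in $H$ and $|\langle z_i,z_j\rangle|\le\delta^2/2$ for all $i\ne j$. On this event, any $4/\delta^2$ or more of the $z_i$ have an average of norm at most $\delta$. Also, with probability tending to one, the empirical cell frequencies are within $\delta$ of the true ones in $\ell_1$. Indeed, the expected distance is at most $\sqrt{M/n}=o(\delta)$.

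Condition on the signals and labels $\omega_i$. Fix $f$ and $J\subseteq[n]$. Consider the event that, in every cell $C$ meeting $J$, the vectors $z_i$ with $i\in J$ lie in $A_C$ and have an average of norm at most $\delta$. By Lemma A.1(i) and independence, its probability is at most $\exp(-d\sum_{i\in J}c^f(\omega_i))$. The union of these events over all $(f,J)$ with $d\sum_{i\in J}c^f(\omega_i)>|f|+n$ has probability at most $(2/e)^n$.

Let $E_n$ be the event that none of them occurs and that the two earlier events hold. On $E_n$, take $J$ to be the robustly fitted examples, omitting the cells that contain fewer than $4/\delta^2$ of them. Let $\theta^f$ be the fraction of the examples in each cell that are robustly fitted, with value $0$ on empty cells. Uniformly in $f$,
$$\mathbb E[\theta^fc^f]\le\frac{|f|}{nd}+\frac1d+\frac{4\bar wM}{n\delta^2}+\bar w\delta,\qquad \big|\mathbb E[1-\theta^f]-\hat R(f)\big|\le\delta. \tag{3}$$

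**Step III: Pass to the limit.** Write $c_n,\theta_n$ for the functions associated with $f_n$. Along a subsequence, $\theta_n\to\theta$ weak-$*$ in $L^\infty(P)$. By the compactness of Γ-convergence (Dal Maso, 1993, Theorem 8.5), we may also assume that there is a lower semicontinuous $c:\Omega\to[0,\bar w]$ with two properties:

- $c(\omega)\le\liminf c_n(\omega_n)$ whenever $\omega_n\to\omega$;
- every $\omega$ has a *recovery sequence* $\omega_n\to\omega$ with $c_n(\omega_n)\to c(\omega)$.

Dominated convergence gives $\mathbb E(c-c_n)_+\to0$. Thus $\mathbb E[\theta c]=\lim\mathbb E[\theta_nc]\le\liminf\mathbb E[\theta_nc_n]$, and (3) yields the first two claims.

We check that $c$ is a price. It suffices to consider $\omega,\omega'$ with different labels and $c(\omega)+c(\omega')<\bar w$. Along their recovery sequences the truncation at $\bar w$ is eventually inactive. If $C,C'$ are the corresponding cells, the separation of the robust regions gives
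$$4\varepsilon^2\le(\|u_n-u_n'\|+2\delta)^2+\mathrm{dist}(A_C,A_{C'})^2 .$$
By Lemma A.1(ii), in the limit $4\varepsilon^2\le\|u-u'\|^2+2-2e^{-c(\omega)-c(\omega')}$. This is the required constraint.

**Step IV: Identify the test error.** If $\mu(A_C)\ge\delta$, then $\mu(\cdot\mid A_C)$ has divergence at most $\log(1/\delta)$. For large $n$, Talagrand's inequality shows that its mean has norm at most $\delta$, so $I(A_C)\le\delta$. Consequently, if $c(\omega)>0$, the cell of $\omega$ eventually has $\mu(A_C)<\delta$. The probability of robust correctness given $(U,Y)=\omega$ is then at most $\delta+\mu(H^c)\to0$.

If $c(\omega)=0$, a recovery sequence gives cells with $I(A_C)\to0$. Since $\log(1/\mu(A_C))\le dI(A_C)$, Talagrand's inequality gives $\mathbb E\,\mathrm{dist}(Z,A_C)^2\le2I(A_C)\to0$. Hence $(u,Z)$ is within $o_P(1)$ of $A_y(f_n)$. It is therefore robustly correct at radius $\varepsilon'$ with probability tending to one. Integrating over $\omega$ proves the last claim. ∎

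**Proof of Theorem 4.1(a).** If the statement failed somewhere on $E_n$ for infinitely many $n$, we could apply Lemma A.2 to the offending samples and classifiers. The resulting plan would satisfy all three inequalities for large $n$ along the subsequence, a contradiction. ∎

**Proof of Theorem 4.1(b).** We prove the statement with $4\alpha$ in place of $\alpha$, for rational $\alpha$. The constant $\zeta>0$ below is chosen small in terms of $\alpha$, $\varepsilon$, $P$ and the plan.

**Step I: The free region.** Let $F_y$ be the closure of the set of signals of those points of $\{c=0\}$ whose label is not $y$. Every $(u,y)\in\{c=0\}$ has $\mathrm{dist}(u,F_y)\ge2\varepsilon$. Equality holds only on a Lebesgue null set. Indeed, a distance function has a unit gradient almost everywhere where it is positive, and a zero gradient almost everywhere on each level set. For small $\zeta$, the set
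$$G=\{(u,y):c(u,y)=0,\ \mathrm{dist}(u,F_y)\ge2\varepsilon+3\zeta\}$$
therefore has mass at least $P(c=0)-\alpha$. Cover $G$ by labeled rational grid cubes of diameter at most $\zeta$, each meeting $G$. Cubes with different labels are at least $2\varepsilon+\zeta$ apart.

**Step II: Quantize the stored examples.** Store example $i$ independently with probability $\theta(\omega_i)$. Give it a rate $c_i\in\alpha\mathbb Z$ with $c(\omega_i)+\alpha\le c_i<c(\omega_i)+2\alpha$. Only finitely many rates occur.

For each rate $r$, the Gaussian rate–distortion theorem (Cover and Thomas, 2006, Chapter 10) gives a block length $m$ and a codebook of size at most $e^{m(r+\alpha)}$ whose mean squared error on $N(0,I_m)$ is at most $me^{-2r}$. Because of the slack $\alpha$, the codebook may be taken rational and symmetric under negation.

Quantize $\sqrt d\,z_i$ block by block to the nearest codeword, set the leftover coordinates to zero, and divide by $\sqrt d$. Call the result $\hat z_i$. Given the rates, its blocks are independent, have mean zero, and have entries of size $O(d^{-1/2})$. By Bernstein's and Hoeffding's inequalities and Gaussian tail bounds, each of the inequalities
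$$|\|z_i\|^2-1|\le\zeta,\quad \|z_i-\hat z_i\|\le e^{-c_i}+\zeta,\quad |\langle z_i,\hat z_j\rangle|\le\zeta,\quad |\langle\hat z_i,\hat z_j\rangle|\le\zeta\qquad(i\ne j)$$
fails with probability $e^{-\Omega(d)}$. Since $\log n=o(d)$, they all hold with probability tending to one.

**Step III: Build separated cores.** Put $\hat z_0=0$ and $c_0=0$. For $i=0$ and for each stored $i$, define
$$T_i=\big\{z:\ |\|z\|^2-1|\le\zeta,\ \|z-\hat z_i\|\le e^{-c_i}+\zeta,\ |\langle z,\hat z_j\rangle|\le\zeta\text{ for all stored }j\ne i\big\}.$$
Then $z_i\in T_i$ for every stored $i$, and $\mu(T_0)\to1$. For $z\in T_i$ and $z'\in T_j$ with $i\ne j$, we have $\langle z,z'\rangle\le\langle z-\hat z_i,z'-\hat z_j\rangle+3\zeta$. The Cauchy–Schwarz inequality gives
$$\|z-z'\|^2\ge2-2e^{-c_i-c_j}-O(\zeta).$$

The *core* of a stored example is the product of its grid cube with $T_i$, and it carries the label $y_i$. Each cube from Step I, multiplied by $T_0$, is also a labeled core.

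Consider two differently labeled cores, at least one of which belongs to a stored example. Represent them by points $\omega,\omega'$ of the sample or of $G$. Their rates sum to at least $w+\alpha$, where $w=w(\omega,\omega')$. We always have $\|u-u'\|^2+2-2e^{-w}\ge4\varepsilon^2$ and $e^{-w}\ge1-2\varepsilon^2$. So the squared distance between the cores is at least
$$4\varepsilon^2+2(1-e^{-\alpha})(1-2\varepsilon^2)-O(\zeta).$$
For small $\zeta$, all differently labeled cores are thus more than $2\varepsilon^+$ apart, for some rational $\varepsilon^+>\varepsilon$.

Let $f$ output the label of a core within distance $\varepsilon^+$, and label $1$ if there is none. It is robustly correct on every core. This proves the two error bounds, and gives $\hat R(f)=0$ when all examples are stored.

**Step IV: Count.** The constants, codebooks and free cubes, together with $n$ and $d$, take $O(\log nd)$ nats in a prefix code. Each stored example takes $d(c_i+\alpha)+O(1)$ nats. By the law of large numbers, $|f|\le nd(\mathbb E[\theta c]+3\alpha+o_P(1))$.

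The thresholds can be rounded up to rationals within the $O(\zeta)$ slack. Let $\mathcal F$ consist of all descriptions of this form, resolving any overlap in favor of the smallest label. This family does not depend on $P$, $\varepsilon$ or $\alpha$. One fixed program turns each description into a semialgebraic formula, which proves the claim about universal languages. ∎

**Proof of Theorem 4.3.** Let $\beta<\infty$ and $V=\min_c\mathbb E\min(c,\beta)$. Apply efficiency to a minimizer $c$ and $\theta=\mathbf 1(c\le\beta)$. This shows that the objective of $f_\beta$ is at most $V+o(1)$ on events whose probability tends to one. Intersect these events with $E_n$.

Every plan that Lemma A.2 extracts from $f_\beta$ on these events satisfies $\mathbb E[\theta c+\beta(1-\theta)]\le V$. The integrand is at least $\min(c,\beta)$. Hence $c\in\mathcal C_\beta$, and almost surely $\theta=1$ on $\{c<\beta\}$ and $\theta=0$ on $\{c>\beta\}$. If one of the claimed bounds failed by a fixed margin with non-vanishing probability, we could choose offending samples in these events and contradict Lemma A.2.

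For $\beta=\infty$, efficiency gives $|f_\infty|\le(\mathcal N+o_P(1))nd$. For any robust interpolators of at most this length, the extracted plan has $\theta=1$ almost surely and $\mathbb Ec\le\mathcal N$. By Lemma 4.2, $c\in\mathcal C_\infty$ and the normalized lengths tend to $\mathcal N$. The rest follows as before. ∎

### A.3 Proofs in Section 5.1

Put $s=\sqrt{4-2b}$ and $a=b/s$. Then $0<a\le s<2$ and $(4-s^2)/2=b$. Also, $a<s$ only when $b=\tau<4/3$. We first solve the problem on a line.

**Lemma A.3.** *Let $\phi_1,\phi_2:[0,2]\to[0,\infty)$ be continuous, with*
$$\phi_1(t)+\phi_2(t')\ge\tfrac12\big(4-(t+t')^2\big). \tag{4}$$
*Then $J=\sum_y\int_0^2\min(\phi_y,\tau)\,dt\ge sb$. If equality holds, there are $x_1,x_2\in[a,s]$ with $x_1+x_2=s+a$ such that $\phi_y(t)=s(x_y-t)_+$ for $t\ge x_y-a$, and $\phi_y(t)>\tau$ for $t<x_y-a$.*

*Proof.* Let $m_y=\min(\phi_y,\tau)$. Since $\tau\ge b$, (4) gives $m_1(t)+m_2(s-t)\ge b$ on $[0,s]$. Integration yields $J\ge sb$.

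In the case of equality, continuity gives $m_y=0$ on $[s,2]$ and $m_1(t)+m_2(s-t)=b$ on $[0,s]$. In particular, $m_1(0)=b$ and $m_1(s)=0$. Where $0<m_1(t)<b$, (4) is an equality at $(t,s-t)$. Comparison with (4) at $(t+h,s-t)$ gives
$$\phi_1(t+h)-\phi_1(t)\ge-sh-h^2/2 .$$
Exchanging the two points shows that $m_1'=-s$ on the open set $\{0<m_1<b\}$. So $m_1$ descends from $b$ to $0$ along a single linear ramp $[x_1-a,x_1]$. The identity $m_2(t)=b-m_1(s-t)$ gives the ramp of $m_2$.

Finally, if $t<x_1-a=s-x_2$, then (4) at $(t,x_2)$ gives $\phi_1(t)>b$. Such $t$ exist only when $b=\tau$. The same argument applies to $\phi_2$. ∎

**Proof of Theorem 5.1.** The *depth* of a signal is its distance to $\Sigma$ divided by $\varepsilon$. Oppositely labeled signals at depths $t,t'$ are at least $\varepsilon(t+t')$ apart, with equality on a common normal line. In normal coordinates on the tube of depth $2$, the law of $U$ is $(1+o(1))\varepsilon\rho(q)\,dS(q)\,dt$ on each side.

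Every price is positive on a set of total depth at least $2$ on each normal line. The price $\bar w\,\mathbf 1(\text{depth}<1)$ attains this. Hence $R^*=(2+o(1))\varepsilon\,\mathrm{Per}$.

For each $\varepsilon$, let $c\in\mathcal C_\beta$ be any tight minimizer. It vanishes at depth $2$ and beyond. By Theorem 4.3, it suffices to prove that
$$P(c>0)=(s+a+o(1))\varepsilon\,\mathrm{Per},\qquad P(c>\beta),\ P(c\ge\beta)=(s-a+o(1))\varepsilon\,\mathrm{Per}. \tag{5}$$

**Step I: Most normal lines are nearly optimal.** For $q\in\Sigma$, let $\phi^q_y(t)$ be $\varepsilon^{-2}$ times the value of $c$ at depth $t$ on side $y$ of the normal line through $q$. By (1), these functions satisfy (4). Let $\Delta(q)=J(q)-sb\ge0$ be their defect in Lemma A.3.

Define a competitor that equals $\bar w$ at depths $t<(s-a)/2$, and equals $\min\{\bar w,\kappa\varepsilon^2s((s+a)/2-t)_+\}$ at the other depths. It is a price, by (1) and the tangent-line inequality $s(s+a-r)\ge(4-r^2)/2$. Its objective is at most
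$$(1+o(1))\varepsilon^3\,\mathrm{Per}\,\big(b(s-a)+sa^2\big)=(1+o(1))\varepsilon^3\,\mathrm{Per}\cdot sb.$$
The optimality of $c$ now implies $\int_\Sigma\Delta\,dS\to0$.

Let $\Delta^*(q)$ be the supremum of $\Delta$ over the points of $\Sigma$ within distance $3\varepsilon$ of $q$. The function $\Delta$ is $O(1/\varepsilon)$-Lipschitz, because $c$ is tight and the normal field is Lipschitz. Fix a small $\alpha>0$. If $\Delta^*(q)>\alpha$, then the integral of $\Delta$ over $\Sigma\cap\mathcal B_{4\varepsilon}(q)$ is at least $C_\alpha\varepsilon^{k-1}$, for some $C_\alpha>0$. By Fubini's theorem, the set of such $q$ has measure $O(C_\alpha^{-1}\int\Delta\,dS)$. So $\Delta^*\to0$ in measure.

**Step II: Every blow-up is flat.** Take any sequence $\varepsilon\to0$ and points $q_\varepsilon$ with $\Delta^*(q_\varepsilon)\to0$. Parametrize $\Sigma$ near $q_\varepsilon$ by tangent coordinates $\varepsilon\xi$, with $\|\xi\|\le5/2$. The rescaled prices are bounded and equi-Lipschitz in $(\xi,t)$. Along a subsequence they converge uniformly to functions with
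$$\phi_1(\xi,t)+\phi_2(\xi',t')\ge\tfrac12\big(4-\|\xi-\xi'\|^2-(t+t')^2\big). \tag{6}$$
Each line of the limit is an equality case of Lemma A.3, with parameters $x_y(\xi)$. These are continuous in $\xi$, since $\int\min(\phi_y,\tau)\,dt=b(x_y-a/2)$.

For nearby $\xi,\xi'$, choose $t$ in both of the ramps $[x_1(\xi)-a,x_1(\xi)]$ and $[x_1(\xi')-a,x_1(\xi')]$, and put $t'=s-t$. Then (6) becomes
$$s\big(x_1(\xi)-x_1(\xi')\big)\ge-\tfrac12\|\xi-\xi'\|^2 .$$
By symmetry $x_1$ has zero derivative. So $x_1$ and $x_2$ are constant.

**Step III: The price vanishes exactly beyond the ramp.** Fix $t>x_1$. Since $\phi_1(\xi',x_1)=0$, inequality (6) gives, for all $(\xi',t')$,
$$\phi_2(\xi',t')\ge\tfrac12\big(4-(x_1+t')^2\big)\ge\tfrac12\big(4-\|\xi'\|^2-(t+t')^2\big)+\tfrac12(t-x_1)^2 .$$
Let $\omega$ be the point at depth $t$ on side $1$ of the central line $\xi=0$. For small $\varepsilon$, every $\omega'$ with $w(\omega,\omega')>0$ lies in our coordinate window. The uniform gap above, together with (1), shows that $c(\omega')\ge w(\omega,\omega')$ for all such $\omega'$ once $\varepsilon$ is small. Tightness then gives $c(\omega)=0$.

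For fixed $t<x_1$ the limit is positive, so $c$ is eventually positive at that depth. Side $2$ is symmetric. Thus the total depth of $\{c>0\}$ on the central line tends to $x_1+x_2=s+a$. By Lemma A.3, the total depths of $\{c>\beta\}$ and of $\{c\ge\beta\}$ both tend to $x_1+x_2-2a=s-a$.

These limits do not depend on the subsequence or on the points $q_\varepsilon$. By Step I they hold in measure on $\Sigma$, and bounded convergence gives (5). ∎

### A.4 Proofs in Section 5.2

**Proof of Theorem 5.2.** Let $\sigma$ be the signed distance to $\Sigma$, positive where $p_1>p_2$. It is $1$-Lipschitz on the convex support. The Bayes classifier is robustly correct on examples that have the majority label and $|\sigma|\ge\varepsilon$. So $R_{\rm B}\le R^*\le R_{\rm B}+O(\varepsilon)$.

Let $c\in\mathcal C_\infty$ be tight, and write $c_y=c(\cdot,y)$. By Theorem 4.3 it suffices to bound $P(c>0)$. The slack $S=c_1+c_2-\bar w$ is nonnegative, and
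$$\mathcal N-\bar wR_{\rm B}\ge\int\min(p_1,p_2)\,S\ge0. \tag{7}$$
Put $\Pi=\int_\Sigma p_1=\mathrm{Per}/2$ and $\Gamma=\int_\Sigma\|\nabla(p_1-p_2)\|=2g\,\mathrm{Per}$. Define
$$\ell=\Big(\frac{3\bar w\Pi}{4\Gamma}\Big)^{1/3}=(1+o(1))\Big(\frac{3\varepsilon^2}{8g}\Big)^{1/3}.$$

**Step I: Estimate the optimal transport.** Symmetrize an optimal coupling in Definition 4.1, and restrict it to the pairs $((u,1),(v,2))$ with $w>0$. The resulting measure $\pi$ has marginal densities at most $p_1$ and $p_2$, and $\int w\,d\pi=\mathcal N$. Since there is no duality gap, $c(\omega)+c(\omega')=w(\omega,\omega')$ almost everywhere under the full coupling. In particular, the first marginal of $\pi$ equals $p_1$ on $\{c_1>0\}$.

Let $Q=\int\|u-v\|^2d\pi$, and let $\chi$ be $(\sigma+\ell)/(2\ell)$ clipped to $[0,1]$. Integrate the identity
$$1=(1-\chi(u))+\chi(v)+(\chi(u)-\chi(v))$$
against $\pi$. The first two terms contribute at most $\int(1-\chi)p_1+\chi p_2=R_{\rm B}+(1+o(1))\Gamma\ell^2/6$. The last term vanishes unless $|\sigma(u)|\le\ell+2\varepsilon$, which has $\pi$-mass at most $(2+o(1))\ell\Pi$. By the Cauchy–Schwarz inequality, it contributes at most $(1+o(1))\sqrt{\Pi Q/(2\ell)}$.

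This bounds the total mass of $\pi$. Using $w\le\bar w-\|u-v\|^2/2$ from (1), we get
$$0\le\mathcal N-\bar wR_{\rm B}\le(1+o(1))\,\bar w\Big(\frac{\Gamma\ell^2}6+\sqrt{\frac{\Pi Q}{2\ell}}\Big)-\frac Q2 .$$
Solving this inequality for $Q$, and separately maximizing its right side over $Q$, gives
$$Q=O(\varepsilon^{10/3}),\qquad \mathcal N-\bar wR_{\rm B}\le(1+o(1))\frac{3\bar w^2\Pi}{8\ell}. \tag{8}$$

**Step II: The upper bound.** For $\pi$-almost every pair, $c_1(u)>0$ implies $c_2(v)<\bar w$, and hence $c_1(v)>0$. Let $\chi_+$ be $\sigma/\ell$ clipped to $[0,1]$. Then
$$\int_{\{c_1>0\}}\chi_+p_1=\int\chi_+(u)\mathbf 1(c_1(u)>0)\,d\pi\le\int_{\{c_1>0\}}\chi_+p_2+\int|\chi_+(u)-\chi_+(v)|\,d\pi .$$
As in Step I, the last term is $O(\sqrt{Q/\ell})=O(\varepsilon^{4/3})$. On $\{\sigma\ge\ell\}$, the difference $p_1-p_2$ is at least a constant multiple of $\ell$, by nondegeneracy and compactness. So $\{c_1>0,\sigma>0\}$ has volume $O(\varepsilon^{2/3})$. By symmetry, so does $\{c_2>0,\sigma<0\}$. It follows that $P(c>0)\le R_{\rm B}+O(\varepsilon^{2/3})$.

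**Step III: The lower bound.** Let $\Sigma'$ be the set of $q\in\Sigma$ whose normal line contains a zero of $c_2$ with $-\varepsilon^{1/3}<\sigma<0$ and a zero of $c_1$ with $0<\sigma<\varepsilon^{1/3}$. By Step II, $\Sigma\setminus\Sigma'$ has measure $o(1)$.

Parametrize such a line by $\sigma$. The two zero sets are closed and disjoint. So between these zeros there is an interval $[t_0,t_0+L]$ with $c_2(t_0)=0$ and $c_1(t_0+L)=0$, inside which both prices are positive. At least one of the two prices is positive at every signal, and therefore
$$P(c>0)-R_{\rm B}\ge(1-o(1))\int_{\Sigma'}p_1L. \tag{9}$$

Put $h=\bar w/(\kappa(L+4\varepsilon))\le\varepsilon/2$. By (1), whenever $|t-t'|\le h$,
$$c_1(t')\ge\bar w-c_2(t)-\kappa h^2/2=c_1(t)-S(t)-\kappa h^2/2 .$$
For $t\in(t_0-h,t_0]$, apply this along the chain $t_0,\ t,\ t+h,\dots,t+Nh,\ t_0+L$, where $N$ is the first index with $t+Nh\ge t_0+L$. The chain has $N+2\le L/h+4$ steps, so
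$$\sum_{j=0}^NS(t+jh)\ge\bar w-\kappa h(L+4\varepsilon)/2=\bar w/2 .$$
Integrating over $t$ shows that the integral of $S$ over $[t_0-h,t_0+L+h]$ is at least $\bar w^2/(2\kappa(L+4\varepsilon))$. With (7) and (8), this gives
$$\int_{\Sigma'}\frac{p_1}{L+4\varepsilon}\le(1+o(1))\frac{3\Pi}{4\ell}.$$
By the Cauchy–Schwarz inequality, $\int_{\Sigma'}p_1(L+4\varepsilon)\ge(\frac43-o(1))\Pi\ell$. Finally, $\varepsilon=o(\ell)$ and $\frac43\Pi\ell=(3^{-2/3}+o(1))\,\mathrm{Per}\,(\varepsilon^2/g)^{1/3}$. Inequality (9) completes the proof. ∎

### A.5 Proofs in Section 6

**Proof of Theorem 6.1.** (a) Let $c\in\mathcal C_\infty$. By Lemma 4.2 there is a set $V$ with $P(V)=R^*$ that contains at least one member of every pair with $w>0$. For $t\ge0$, let $c^t=\min(c+t,\bar w)$ on $V$ and $c^t=(c-t)_+$ outside $V$. This is again a price.

Put $m(t)=P(V^c\cap\{c>t\})$ and $M(t)=\int_0^tm$, so that $M(t)\le\mathcal N$. Then
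$$\mathbb Ec^t\le\mathcal N+tR^*-M(t),\qquad P(c^t>0)\le R^*+m(t).$$
The optimality of $c$ forces $M(t)\le tR^*$. Since $m$ is right-continuous, $m(0)\le R^*$, and so $P(c>0)\le2R^*$. Theorem 4.3 gives the first claim.

For the second claim, take the least $t$ with $m(t)\le R^*/\gamma$. Then $tR^*\le\gamma M(t)$, so
$$\mathbb Ec^t\le\mathcal N+(\gamma-1)M(t)\le\gamma\mathcal N,\qquad P(c^t>0)\le(1+1/\gamma)R^* .$$
Apply efficiency to the plan $(c^t,1)$.

(b) Let $k=1$ and $p=1/(2+x)$, and let $\zeta>0$ be small. Spread mass uniformly over three intervals:

| interval | label | mass |
|---|---|---|
| $I_1=[-2\varepsilon+2\zeta,\,-2\varepsilon+3\zeta]$ | $1$ | $p$ |
| $I_2=[0,\zeta]$ | $2$ | $p$ |
| $I_3=[2\zeta,3\zeta]$ | $1$ | $xp$ |

Between $I_1$ and $I_2$ we have $0<w=O(\zeta)$. Between $I_2$ and $I_3$ we have $w\ge\bar w-O(\zeta)$.

Every price is positive on all of $I_1$ or on all of $I_2$, and $\bar w\mathbf 1_{I_2}$ is a price. So $R^*=p$. Charging $\bar w$ on $I_3$ and $O(\zeta)$ on $I_2$ shows that $\mathcal N\le xp\bar w+O(\zeta)$.

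A price that vanishes anywhere on $I_3$ has mean at least $p\bar w-O(\zeta)$. Since $\gamma x<1$, this exceeds $\gamma\mathcal N$ for small $\zeta$. Every price with mean at most $\gamma\mathcal N$ therefore has $P(c>0)\ge(1+x)p$. Lemma A.2 finishes the proof. ∎

**Proof of Theorem 6.2.** By Lemma 4.2, $\min_c\mathbb E\min(c,\beta)\le\beta R^*$. If $\beta_n\to0$ slowly enough, efficiency bounds the teacher's objective by $\beta_n(R^*+o_P(1))$. The teacher thus has length $o_P(nd)$ and robust training error at most $R^*+o_P(1)$.

The teacher fits its own labels, so the student is no longer than the teacher. The two agree on all training balls, so they have the same $\hat R$ with respect to the original labels. On events of probability tending to one, every plan that Lemma A.2 extracts from the student therefore has $\mathbb E[\theta c]=0$ and $\mathbb E[1-\theta]\le R^*$.

The first condition gives $\theta=0$ almost surely on $\{c>0\}$. The second then gives $P(c>0)\le R^*$, and Lemma A.2 yields the upper bound on the test error. The lower bound is the definition of $R^*$. ∎

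## Appendix B. Limitations

The results are asymptotic. They assume Euclidean perturbations, a signal of fixed dimension, and independent isotropic Gaussian nuisance features. We do not treat $\ell_\infty$ attacks. The impossibility statements cover all algorithms and finite-precision networks, but the curve of Theorem 5.1 describes MDL in an efficient family. We do not claim that gradient descent follows it.

The second descent of Theorem 6.1 concerns the best interpolator of a given length. It does not prove the epoch-wise second descent observed by Dong et al. The range of lengths in which overfitting is forced depends on the distribution and can be narrow, although Theorem 6.1(b) shows that it can also be arbitrarily wide. In Theorem 5.2 the exponent $2/3$ is exact, but we do not claim that the constant is optimal.
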